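# Blind Deconvolution on Graphs: A Square-Root Law for the Sample Size of the Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Mateos analyzed a linear program that recovers an invertible filter on an $N$-node graph, together with its sparse inputs, from $P$ output signals. Their sample-size requirement has no explicit dependence on $N$. We show that the worst-case requirement is of order $\sqrt N$. We consider noise-free Bernoulli-Gaussian inputs of fixed density, on graphs whose squared eigenvector matrix has a fixed singular-value gap. An explicit seminorm of the inverse filter, the *load* $\tau$, decides the outcome: with enough signals the program succeeds if $\tau<1$ and fails if $\tau>1$. When $\tau$ is bounded below one, $O(\tau\sqrt N+\log^2N)$ signals suffice on every such graph. Conversely, we construct graphs on which a three-tap filter with condition number about 3 and load at most $\tau$ needs $\Omega(\tau\sqrt N+\log N)$ signals. On these graphs the bound persists, for one of two orthogonal filters, whenever the program's constraint vector is chosen from the magnitudes of the observed spectra. An $\Omega(\sqrt N)$ bound also holds on unweighted graphs of maximum degree six. The lower bounds concern this linear program, not all estimators.

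## 1. Introduction

A signal measured on a network is often the diffused image of a few localized sources. When the diffusion is modeled by an unknown graph filter, locating the sources is a blind deconvolution problem [4]. If the filter is invertible, one can search for the inverse filter whose output has the least $\ell_1$ norm, subject to one linear constraint that fixes the scale. This is a linear program [1, 3].

**Problem description.** Ye and Mateos [1, Theorem 1] state that this program succeeds with probability $1-\delta$ from $C'\sigma_m^{-2}\log(4/\delta)$ signals, if the inverse frequency response is close enough to constant. Here $\sigma_m$ is a tolerance, and the dependence of $C'$ on the graph is not specified. We ask how far such a guarantee can go. Which filters does the program recover at all, and how many signals does it need to recover them?

**Related work and contributions.** The program descends from the time-domain method of Wang and Chi [5], and is related to convex blind calibration [6]. Exact population thresholds for $\ell_1$ criteria are known in two neighboring problems. Wu and Yu [7] characterize local identifiability of an $N\times N$ dictionary by a dual norm, and reach the threshold with $O(N\log N)$ signals. Sun and Donoho [8] find a threshold for convex deconvolution of a time series, with finite-sample guarantees of order $k\log k$ for inverse filters of length $k$. Our load is the graph analogue of these quantities, and we claim no novelty for that idea.

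Our contribution is the order of the sample size. Theorem 1 reaches the population threshold with $O(\sqrt N)$ signals, without a logarithmic factor and without an incoherence assumption, at fixed density, gap and margin. Theorems 2 and 3 show that this order is necessary. We know of no earlier polynomial lower bound for this program on filters that it eventually recovers. The upper bound uses the golfing scheme of Gross [9], combined with a truncation step in the spirit of Lyubarskii and Vershynin [10]. A fourth-moment estimate makes the residual converge quadratically, which removes the usual logarithm. Sections 2 and 3 set up the problem, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

*Notation.* The symbol $\circ$ is the entrywise product, and division of vectors is also entrywise. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Further, $\|\cdot\|_{1,1}$ sums the absolute entries and $\|\cdot\|_{2,1}$ sums the Euclidean norms of the rows. We write $e_k$ for a coordinate vector, $P_1^\perp=I-\mathbf 1\mathbf 1^\top/N$, and $\beta=\sqrt{2/\pi}$. Positive constants $c,C$ may change between occurrences and depend only on the parameters declared fixed.

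## 2. Preliminaries and Problem Statement

### 2.1. Graph filters

Let $S=V\Lambda V^\top$ be a symmetric shift operator on $N\ge2$ nodes, such as an adjacency matrix or a Laplacian. The columns $v_1,\dots,v_N$ of $V$ are orthonormal. The filter with frequency response $b$ is $\mathcal P(b)=V\operatorname{diag}(b)V^\top$. Let $\mathcal M(b)$ be its off-diagonal part, with rows $m_i(b)$.

As in [1], the graph enters through $\tilde U=(V\circ V)P_1^\perp$. We call
$$\gamma=1-\|\tilde U\|^2$$
the *gap*. Since $V\circ V$ is doubly stochastic,
$$\|\mathcal M(b)\|_F^2=\|P_1^\perp b\|_2^2-\|\tilde Ub\|_2^2\ge\gamma\|P_1^\perp b\|_2^2.\tag{1}$$
The gap is positive when the nonzero entries of $S$ form a connected graph, because a diagonal matrix commuting with $S$ is then scalar. We assume $\gamma>0$ throughout.

### 2.2. Problem formulation

We observe $Y=\mathcal P(\tilde h_0)X$, where $\tilde h_0$ has no zero entry, and set $\tilde g_0=\mathbf 1/\tilde h_0$. The columns $x_1,\dots,x_P$ of $X$ are independent copies of $x=\omega\circ\zeta$. Here $\omega$ has independent Bernoulli$(\theta)$ entries and $\zeta$ is an independent standard Gaussian vector. The normalization by $\sqrt\theta$ in [1] has no effect on recovery and is omitted.

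Given a constraint vector $r$ with $r^\top\tilde g_0\ne0$, the estimator is
$$\min_{\tilde g}\ \|\mathcal P(\tilde g)Y\|_{1,1}\quad\text{subject to}\quad r^\top\tilde g=r^\top\tilde g_0.\tag{2}$$
The right-hand side only sets the scale, and the default choice is $r=\mathbf 1$. We say that (2) *recovers* the filter if $\tilde g_0$ is its unique solution. A solution $\hat g$ gives the source estimate $\hat X=\mathcal P(\hat g)Y$.

## 3. The Convex Relaxation and Its Population Threshold

Put
$$\bar r=\frac{N\,r\circ\tilde g_0}{r^\top\tilde g_0},\qquad d=\bar r-\mathbf 1,$$
so that $d\perp\mathbf 1$. The substitution $w=\tilde g\circ\tilde h_0$ from [1] turns (2) into the minimization of $\|\mathcal P(w)X\|_{1,1}$ subject to $\bar r^\top w=N$. The ground truth becomes $w=\mathbf 1$, and the feasible directions are $b-(d^\top b/N)\mathbf 1$ with $b\perp\mathbf 1$.

Define
$$F(b,x)=\frac1{\beta\theta}\sum_{i:\,x_i=0}|[\mathcal P(b)x]_i|,\qquad q(w,x)=\frac{(V^\top w)\circ(V^\top x)}{\beta\theta},$$
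and $a(x)=q(\operatorname{sgn}x,x)$. Note that $b^\top q(w,x)=w^\top\mathcal P(b)x/(\beta\theta)$. The derivative of the objective in the direction indexed by $b$ is $\beta\theta D(b)$, where
$$D(b)=\sum_{p=1}^P\Big[F(b,x_p)+a(x_p)^\top b-\frac{\|x_p\|_1}{\beta\theta N}\,d^\top b\Big].\tag{3}$$
By convexity, recovery holds if $D(b)>0$ for all nonzero $b\perp\mathbf 1$. It fails if $D(b)<0$ for some such $b$.

We have $\mathbb E\,a(x)=\mathbf 1$, $\mathbb E\|x\|_1=\beta\theta N$, and
$$\mathcal N(b):=\mathbb EF(b,x)=\frac{1-\theta}{\theta}\sum_i\mathbb E\|m_i(b)\circ\omega\|_2\ \ge\ (1-\theta)\|\mathcal M(b)\|_{2,1}.\tag{4}$$
The inequality follows from $\|m\|_2\|m\circ\omega\|_2\ge\|m\circ\omega\|_2^2$. Thus $\mathbb ED(b)=P(\mathcal N(b)-d^\top b)$, which motivates the following quantity.

**Definition 1 (Load).** For $u\in\mathbb R^N$, let
$$\tau(u)=\max_{0\ne b\perp\mathbf 1}\frac{u^\top b}{\mathcal N(b)}.$$
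The load of a filter, for the constraint vector $r$, is $\tau(d)$.

## 4. Recovery Guarantees and Lower Bounds

### 4.1. Exact recovery conditions

**Theorem 1 (Exact recovery).** *Fix $\theta,\gamma_0,\epsilon\in(0,1)$. Consider any graph with $\gamma\ge\gamma_0$, any invertible filter, any deterministic $r$ with $r^\top\tilde g_0\neq0$, and any $\delta\in(0,1/2)$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\tau(d)\le1-\epsilon$ and $P\ge C\big(\tau(d)\sqrt N+\log^2N\big)\log(1/\delta)$, then (2) recovers the filter.*

*(b) If $\|d\|_\infty\le c$ and $P\ge C\log^2N\log(1/\delta)$, then (2) recovers the filter.*

*(c) If $\tau(d)\ge1+\epsilon$ and $P\ge C\log(1/\delta)$, then $\tilde g_0$ is not a solution of (2).*

*Proof.* See Appendix A. ∎

Parts (a) and (c) identify the recoverable filters up to the boundary $\tau=1$. They apply at every density, whereas [1] requires $\theta\le0.324$. Part (b) says that a small entrywise deviation from a flat response costs only polylogarithmically many signals. The next result shows that an entrywise deviation of about 2, at a single frequency, can cost $\sqrt N$.

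### 4.2. A matching lower bound

**Theorem 2 (Lower bound).** *Fix $\theta\in(0,1)$. Let $N$ be a sufficiently large power of two and let $2\le s\le\sqrt N$ be an integer. There is a complete graph with weights in $[1/3,2]$, whose Laplacian has simple spectrum and gap $\gamma\ge1/2-1/N$, that carries two filters $H_1,H_2$ with the following properties.*

- *$H_1$ is a positive definite quadratic polynomial in the Laplacian, with condition number at most $3.1$. For $r=\mathbf 1$ it has $\|d\|_2\le2.1$.*
- *$H_2$ is orthogonal.*
- *For $r=\mathbf 1$, both have load at most $Cs/\sqrt N$.*

*For each $P\le c(s+\log N)$, the following hold with probability at least $1-CN^{-c}$.*

*(a) For the filter $H_1$ and $r=\mathbf 1$, every solution of (2) has $\|\hat X-X\|_{1,1}\ge\frac14\|X\|_{1,1}$.*

*(b) There is no vector $r$ with which (2) recovers both $I$ from $X$ and $H_2$ from $H_2X$.*

*Proof.* See Appendix B. ∎

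In the construction, one eigenvector is localized on two nodes except for a faint tail spread over the whole graph. The tail carries most of its $\ell_1$ norm, so using this eigenvector is expensive on average. However, $2s$ other eigenvectors share the same tail. When $P\ll s$, the program can combine them to cancel the tail in every observed signal at almost no cost.

Part (b) shows that a better constraint vector is not a cure. The entrywise magnitudes of $V^\top Y$ are the same for $I$ and $H_2$. Any rule that chooses $r$ from the graph and these magnitudes, such as spectral whitening, therefore fails on one of the two filters with probability at least $1/2-o(1)$.

**Corollary 1 (Square-root law).** *Fix $\theta,\epsilon\in(0,1)$. Let $P^\star(N,\tau)$ be the least sample size from which (2), with $r=\mathbf 1$, recovers with probability at least $0.9$ each filter of load at most $\tau$ on each $N$-node graph with $\gamma\ge0.49$. For all large powers of two $N$ and all $\log^2N/\sqrt N\le\tau\le1-\epsilon$,*
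$$c\,\tau\sqrt N\le P^\star(N,\tau)\le C\,\tau\sqrt N.$$

*Proof.* Apply Theorem 1(a), and Theorem 2(a) with $s=\lfloor c\tau\sqrt N\rfloor$. ∎

For $r=\mathbf 1$ and $\mathbf 1^\top\tilde g_0=N$, the hypothesis of [1, Theorem 1] is $\|d\|_2\le Nd_0$, where
$$d_0=\frac{\sqrt\gamma\,[(1-\sigma_1)-2\theta(1+\sigma_2)](1-\sigma_4)}{(1+\sigma_3)\sqrt\theta}.$$
It is restated in [2] in the more restrictive form $\|d\|_2\le d_0$. With $\theta=0.05$, all $\sigma_i=0.005$ and $\gamma\ge0.49$, one gets $d_0>2.7$. So $H_1$ satisfies both forms. Taking $s=\lfloor c\sqrt N\rfloor$ shows that $C'$ must be at least of order $\sqrt N$, even for filters that the program eventually recovers.

Moreover, with the $\sigma_i$ free as in those statements, neither form implies $\tau(d)\le1$. Appendix B ends with a filter that satisfies both and has load above one. In the proof in [1], the parameter $\sigma_4$ is determined by the graph rather than chosen freely.

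### 4.3. Unweighted graphs of bounded degree

The obstruction does not require dense graphs or tuned weights.

**Theorem 3 (Bounded degree).** *Fix $\theta,\tau_0\in(0,1)$ and take $r=\mathbf 1$. For infinitely many $N$ there is a connected unweighted graph of maximum degree six, with $S$ its adjacency matrix, and a random filter with the following properties for every orthonormal eigenbasis of $S$. The filter is always positive definite, with condition number at most $C$ and load at most $\tau_0$. Yet for each $P\le c\sqrt N$, with probability at least $0.9$ over the filter and independent inputs, every solution of (2) has $\|\hat X-X\|_{1,1}\ge\frac14\|X\|_{1,1}$.*

*Proof.* See Appendix C. ∎

These graphs are connected, so Theorem 1(a) shows that every one of these filters is recovered once $P$ is large enough. We do not claim that their gaps are bounded below uniformly in $N$.

## 5. Concluding Summary and Future Work

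At fixed density and gap, the load determines which filters the linear program recovers. For loads between $\log^2N/\sqrt N$ and $1-\epsilon$, the worst-case sample size has order $\tau\sqrt N$. For smaller loads, a factor of at most $\log N$ separates our bounds. We have not optimized the dependence on $\theta$ and $\gamma$. Our lower bounds apply to program (2), and whether the reweighting iterations of [1] can escape them remains open.

## Appendix A. Proof of Theorem 1

We use the Hoeffding and Bernstein inequalities and Gaussian concentration in their standard forms [11]. For a set $J$ of signals, write $F_J(b)=|J|^{-1}\sum_{p\in J}F(b,x_p)$. Let $\nu_k=\|v_k\|_1\in[1,\sqrt N]$ and $K=65/(\gamma(1-\theta))$.

We first turn the gap into an $\ell_1$ inequality (Lemma 1). We then handle vectors that are small entrywise (Lemma 2), and reduce the general case to that one (Lemma 3).

**Lemma 1.** *For $b\perp\mathbf 1$ and every diagonal matrix $\Delta$,*
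$$\|b\|_1\le\frac{64}\gamma\|\mathcal P(b)-\Delta\|_*.\tag{5}$$
*Consequently, for $b\perp\mathbf 1$ and all $u$,*
$$\|\nu\circ b\|_2\le\|\mathcal P(b)\|_{2,1}\le K\mathcal N(b),\qquad\tau(u)\le K\|u/\nu\|_2.\tag{6}$$

**Proof.** We use two classical inequalities.

- Powers–Størmer [12]: $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for positive semidefinite $A,B$.
- Araki–Yamagami [13]: $\||A|-|B|\|_F\le\sqrt2\|A-B\|_F$ for square $A,B$, where $|A|=(A^\top A)^{1/2}$.

Subtract a median of $b$ from $b$ and from the diagonal of $\Delta$, and call the resulting vector $u$. Then $\|b\|_1\le2\|u\|_1$. After a possible sign change, $\|u\|_1\le2\|u_+\|_1$, and $u_+$ has at most $N/2$ nonzero entries.

Let $A=\mathcal P(u)$ and $\eta=\|A-\Delta\|_*$. Let $\Pi$ project onto the positive eigenspace of $A$. Then
$$\operatorname{tr}\Delta(2\Pi-I)\ge\|A\|_*-\eta\ge\|\Delta\|_*-2\eta,$$
which rearranges to $\operatorname{tr}\Delta_+(I-\Pi)+\operatorname{tr}\Delta_-\Pi\le\eta$. Hence
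$$\|A_+-\Pi\Delta_+\Pi\|_*\le2\eta,\qquad\|\Delta_+^{1/2}\Pi-\Delta_+^{1/2}\|_F^2\le\eta.$$
Since $(\Pi\Delta_+\Pi)^{1/2}=|\Delta_+^{1/2}\Pi|$, the two classical inequalities give $\|A_+^{1/2}-\Delta_+^{1/2}\|_F\le2\sqrt{2\eta}$. Keep only the off-diagonal entries and apply (1):
$$8\eta\ge\|\mathcal M(\sqrt{u_+})\|_F^2\ge\gamma\|P_1^\perp\sqrt{u_+}\|_2^2\ge\gamma\|u_+\|_1/2.$$
The last step uses the support size. This proves (5).

Row $i$ of $\mathcal P(b)$ has norm $(\sum_kV_{ik}^2b_k^2)^{1/2}$, so Minkowski's inequality gives $\|\nu\circ b\|_2\le\|\mathcal P(b)\|_{2,1}$. Next, $\|\mathcal P(b)\|_{2,1}\le\|\mathcal M(b)\|_{2,1}+\|b\|_1$. Apply (5), the bound $\|\mathcal M(b)\|_*\le\|\mathcal M(b)\|_{2,1}$, and (4) to obtain the second inequality of (6). Cauchy–Schwarz gives the last one. ∎

The next two lemmas iterate a common step. Suppose that $w(x)$ vanishes on the support of $x$, that $\|w(x)\|_\infty\le\rho$, and that $\mathbb E\,q(w(x),x)=P_1^\perp t$. Then for all $b\perp\mathbf 1$,
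$$t^\top b\le\rho F_J(b)+R^\top b,\qquad R=P_1^\perp t-\frac1{|J|}\sum_{p\in J}q(w(x_p),x_p).\tag{7}$$
Also $R\perp\mathbf 1$, because $\mathbf 1^\top q(w,x)$ is a multiple of $w^\top x=0$.

**Lemma 2.** *Fix a vector $t$ and let $|J|\ge C\log N\log(N/\delta)$. With probability at least $1-\delta$, all $b\perp\mathbf 1$ satisfy*
$$t^\top b\le C\|t\|_\infty F_J(b),\qquad\|b\|_\infty\le CF_J(b).$$

**Proof.** We may assume $t\perp\mathbf 1$, at the cost of a factor 2.

*Choice of $w$.* By (5), the functional $\mathcal P(b)+\Delta\mapsto t^\top b$, for $b\perp\mathbf 1$ and diagonal $\Delta$, is well defined. Its norm is at most $64\|t\|_\infty/\gamma$ with respect to the nuclear norm. The Hahn–Banach theorem gives a matrix $M$ with zero diagonal such that
$$\|M\|\le64\|t\|_\infty/\gamma,\qquad v_k^\top Mv_k=t_k\quad\text{for all }k.$$
The equalities use $\operatorname{tr}M=0=\mathbf 1^\top t$. To make the choice measurable, take the such matrix of least Frobenius norm.

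Let $M_i$ be its $i$th row and $\sigma_i=\|M_i\circ\omega\|_2$. Define
$$w_i(x)=\frac{\beta\sqrt e}{1-\theta}\,(1-\omega_i)\,\sigma_i\sin(M_i^\top x/\sigma_i),$$
with $w_i=0$ if $\sigma_i=0$. Then $\|w\|_\infty\le C\|t\|_\infty$. Gaussian integration by parts gives
$$\mathbb E[\sigma_i\sin(M_i^\top x/\sigma_i)\,x_j\mid\omega]=e^{-1/2}\omega_jM_{ij}.$$
Thus $\mathbb E\,wx^\top=\beta\theta M$ and $\mathbb E\,q(w,x)=t$.

Given $\omega$, the variable $v_k^\top w$ is an odd, $C\|t\|_\infty$-Lipschitz function of $\zeta$. It is therefore sub-Gaussian, as is $v_k^\top x$. So each coordinate of $q(w,x)$ has sub-exponential norm at most $C\|t\|_\infty$. By Bernstein's inequality, a batch of at least $C\log(N/\delta)$ signals gives $\|R\|_\infty\le\|t\|_\infty/4$ in (7), except with probability $\delta/N^4$.

*Iteration.* Put $m=|J|$ and $n=\lceil\log_4(2N)\rceil$. Take disjoint batches in $J$ of sizes $\lceil2^{-j-2}m\rceil+\lfloor m/(4n)\rfloor$, for $0\le j<n$. Apply (7) to $t$, and then to each successive residual, using a fresh batch each time. Summing gives
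$$t^\top b\le\|t\|_\infty\Big(C\sum_j4^{-j}2^{j+2}F_J(b)+4^{-n}\|b\|_1\Big)\le\|t\|_\infty\Big(CF_J(b)+\tfrac12\|b\|_\infty\Big).\tag{8}$$
By a union bound, (8) holds simultaneously for $t$ and the $N$ vectors $P_1^\perp e_k$, with probability at least $1-\delta$. Applying the latter cases to $\pm b$ gives $\|b\|_\infty\le2CF_J(b)$. Substituting this into (8) completes the proof. ∎

**Lemma 3.** *Fix $\lambda,\eta\in(0,1/8)$. Suppose that $\tau(d)\le1$ and $|J|\ge C(\tau(d)\sqrt N+\log^2N)\log(1/\delta)$. With probability at least $1-\delta$ there is a vector $t$, determined by the signals in $J$, such that $\|t\|_\infty\le\lambda$ and*
$$d^\top b\le\frac{\tau(d)}{1-4\eta}F_J(b)+t^\top b\qquad\text{for all }b\perp\mathbf 1.$$

**Proof.** *One step.* The map $b\mapsto(1-\omega)\circ\mathcal P(b)x/(\beta\theta)$ embeds $(\mathbf 1^\perp,\mathcal N)$ isometrically into the space of integrable $\ell_1^N$-valued functions of $x$. Suppose $\tau(u)\le\rho$. By Hahn–Banach there is a function $w(x)$ that vanishes on the support of $x$ and satisfies $\|w\|_\infty\le\rho$ and $\mathbb E\,q(w,x)=P_1^\perp u$.

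Write $\alpha=V^\top w$ and $z=V^\top x$. Then $|\alpha_k|\le\rho\nu_k$ and $\|\alpha\|_2^2\le\rho^2N$. Since $\mathbb Ez_k^4\le3$,
$$(\mathbb E\alpha_k^2z_k^2)^2\le3\rho^2\nu_k^2\,\mathbb E\alpha_k^2,\qquad\mathbb E\alpha_k^4z_k^4\le\rho^2\nu_k^2\,\mathbb E\big[\alpha_k^2\|z\|_\infty^4\big].$$
Also $\mathbb E\|z\|_\infty^4\le C\log^2N$. For a batch of size $m'$, expanding the fourth moment of the centered average $R_k$ in (7) gives
$$\mathbb ER_k^4\le C\Big(\frac{(\mathbb Eq_k^2)^2}{m'^2}+\frac{\mathbb Eq_k^4}{m'^3}\Big).$$
Summing over $k$, we obtain
$$\mathbb E\sum_k\frac{R_k^4}{\nu_k^2}\le\frac{C\rho^4N}{m'^2}\Big(1+\frac{\log^2N}{m'}\Big).\tag{9}$$

*Iteration.* Consider a block $J'$ of $m\ge C(\tau(d)\sqrt N+\log^2N)$ signals. Let $n$ be the least positive integer with $\eta^{2^n-1}\sqrt N\le\lambda/2$, so that $2^n\le C\log N$. Split $J'$ into batches of sizes $m_j=\lfloor\eta2^{-j}m\rfloor$ for $1\le j<n$, and a batch of the remaining $m_0\ge(1-\eta)m$ signals. All sizes satisfy $m_j\ge\eta2^{-j-1}m$. Put
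$$\rho_j=\tau(d)\,8^{-j}\eta^{2^j-1},\qquad\lambda_j=\lambda2^{-j-2},\qquad u^{(0)}=d.$$

Given $u^{(j)}$ with $\tau(u^{(j)})\le\rho_j$, apply (7) on batch $j$. Obtain $u^{(j+1)}$ by rounding each coordinate of $R$ toward zero to a multiple of $\lambda_j$. Then
$$\|R-u^{(j+1)}\|_\infty\le\lambda_j,\qquad|u_k^{(j+1)}|\le R_k^2/\lambda_j.$$
Each $u^{(j)}$ takes countably many values, so choosing $w$ raises no measurability issue. By (9) and Markov's inequality, except with conditional probability $\eta2^{-j-1}$,
$$K\|u^{(j+1)}/\nu\|_2\le\frac{C\,8^j\rho_j^2\sqrt N}{m}=\frac{8C\tau(d)\sqrt N}{\eta m}\,\rho_{j+1}\le\rho_{j+1}.$$
By (6), $\tau(u^{(j+1)})\le\rho_{j+1}$, and the induction continues.

At the end, $\|u^{(n)}\|_\infty\le\sqrt N\rho_n\le\lambda/2$. Let $t$ be the sum of $u^{(n)}$ and all rounding errors, so that $\|t\|_\infty\le\lambda$. We have $\max_j\rho_jm/m_j\le\tau(d)/(1-\eta)$. Adding the inequalities (7) shows that, with probability at least $1-\eta$,
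$$d^\top b\le\frac{\tau(d)}{1-\eta}F_{J'}(b)+t^\top b\qquad\text{for all }b\perp\mathbf 1.$$

*Amplification.* Divide $J$ into $\lceil\eta^{-2}\log(1/\delta)\rceil$ equal blocks, discarding at most an $\eta$ fraction of the signals. By Hoeffding's inequality, a fraction at least $1-2\eta$ of the blocks succeed, with probability at least $1-\delta$. Average their inequalities, and use $F\ge0$ and $(1-\eta)^2(1-2\eta)\ge1-4\eta$. ∎

**Proof of Theorem 1.** We apply each probabilistic statement with $\delta/10$ in place of $\delta$.

(a) Take $\eta=\epsilon/10$ and a small constant $\lambda$, chosen below. Split the signals into two halves. For each half $J$, let $\bar a_J$ and $\kappa_J$ be the averages of $a(x_p)$ and $\|x_p\|_1/(\beta\theta N)$. The coordinates of $a(x)$ are products of two sub-Gaussian variables. Bernstein's inequality therefore gives $\|\bar a_J-\mathbf 1\|_\infty\le\lambda$ and $\kappa_J\le1+\eta$.

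By Lemma 3, the contribution of $J$ to (3) is at least
$$|J|\Big[\Big(1-\frac{(1+\eta)(1-\epsilon)}{1-4\eta}\Big)F_J(b)-t_J^\top b\Big]\ge|J|\Big[\frac\epsilon2F_J(b)-t_J^\top b\Big].$$
Here $t_J=\kappa_Jt-(\bar a_J-\mathbf 1)$ depends only on the signals in $J$, and $\|t_J\|_\infty\le3\lambda$.

Condition on $t_J$ and apply Lemma 2 to the other half $J'$. This gives $t_J^\top b\le3C\lambda F_{J'}(b)$, where $C$ does not depend on $\lambda$. Do this for both halves, and choose $\lambda$ with $6C\lambda\le\epsilon/4$. Then
$$D(b)\ge\frac\epsilon4\sum_{p=1}^PF(b,x_p),$$
which is positive for every nonzero $b\perp\mathbf 1$ by Lemma 2.

(b) If $\|d\|_\infty\le\lambda$, the conclusion of Lemma 3 holds trivially with $t=d$ and no term in $F_J$. The same argument applies, and only the sample size of Lemma 2 is needed.

(c) Choose $b\perp\mathbf 1$ with $\mathcal N(b)=1$ and $d^\top b\ge1+\epsilon$. Each summand of (3) is at most
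$$F(b,x_p)+a(x_p)^\top b-\frac{(1+\epsilon)\|x_p\|_1}{\beta\theta N},$$
which has mean $-\epsilon$. The sum of the first two terms has absolute value at most $\|\mathcal P(b)x_p\|_1/(\beta\theta)$. Its sub-Gaussian norm is thus at most $C\|\mathcal P(b)\|_{2,1}\le CK$, by (6). The last term also has bounded sub-Gaussian norm. Hoeffding's inequality gives $D(b)<0$. ∎

## Appendix B. Proof of Theorem 2

Both lower bounds rest on one observation. If $\bar r^\top b>0$, then $w=Nb/\bar r^\top b$ is feasible, so every solution satisfies
$$\|\hat X\|_{1,1}\le\frac{N\|\mathcal P(b)X\|_{1,1}}{\bar r^\top b}.\tag{10}$$
If the right-hand side is at most $\frac34\|X\|_{1,1}$, the relative error is at least $\frac14$.

We also use the following fact [11, Theorem 4.6.1]. Let an $m\times n$ matrix have independent, centered, isotropic sub-Gaussian rows. With probability at least $1-2e^{-t^2}$, its $n$ singular values lie within $C(\sqrt n+t)$ of $\sqrt m$. Here $C$ depends only on the sub-Gaussian norm of the rows.

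### B.1. The graph and the filters

Let $f_k=(e_{2k-1}-e_{2k})/\sqrt2$ for $k\le N/2$, and call these vectors *dipoles*. Complete them to an orthonormal basis with $N/2$ *flat* vectors, whose entries are $\pm N^{-1/2}$. These are obtained by repeating each entry in the columns of a Sylvester–Hadamard matrix of order $N/2$. One flat vector is constant. Let $\chi$ be another.

Put $T=\{1,\dots,2s+1\}$ and
$$\alpha_1=\frac1s,\qquad\alpha_k=\bar\alpha:=\sqrt{\frac{1-s^{-2}}{2s}}\ge\frac1{2\sqrt s}\quad(2\le k\le2s+1).$$
The vector $y=\chi-\sum_{k\in T}\alpha_kf_k$ has $\|y\|_2^2=2$. Let $V$ be the image of the basis under the reflection $I-yy^\top$. Then
$$v_k=f_k+\alpha_ky\quad(k\in T),\qquad v_k=f_k\quad(2s+1<k\le N/2),$$
and all flat vectors other than $\chi$ are unchanged.

With $Q=V\circ V$, these $N/2-1$ flat columns show that every entry of $QQ^\top$ is at least $(N/2-1)/N^2$. Subtracting this constant leaves a symmetric nonnegative matrix with row sums $1/2+1/N$. Hence $\gamma\ge1/2-1/N$.

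The matrix $NP_1^\perp+v_1v_1^\top$ is the Laplacian of a complete graph with weights in $[1/2,3/2]$. Its eigenvalues are $0$, $N$ and $N+1$. Perturb the nonzero eigenvalues slightly, keeping $V$ fixed, so that the spectrum is simple and the weights lie in $[1/3,2]$.

Define $H_1$ by the quadratic polynomial that takes the values $1,1,1/3$ at $0,N,N+1$. For a small enough perturbation, its inverse response satisfies
$$\|\tilde g_0-\mathbf 1-2e_1\|_2\le1/N.\tag{11}$$
This gives the stated bounds on the condition number and on $\|d\|_2$. Let $H_2=\mathcal P(\mathbf 1-2\cdot\mathbf 1_T)$, which is a polynomial in the Laplacian because the spectrum is simple.

For $k\in T$ we have $\nu_k\ge\sqrt N\chi^\top v_k=\sqrt N\alpha_k$. Hence $\|\mathbf 1_T/\nu\|_2\le3s/\sqrt N$. For both filters, $\bar r=\phi\tilde g_0$ with $\phi=1+o(1)$. Since $\tau$ ignores constant vectors, (6) bounds both loads by $Cs/\sqrt N$.

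### B.2. Very few signals

Suppose $P\le c_0\log N$, where $c_0=1/(4\log\frac1{1-\theta})$. At least $N/4$ dipoles are eigenvectors. Independently, each is supported on two zero rows of $X$ with probability $(1-\theta)^{2P}\ge N^{-1/2}$. So with probability at least $1-e^{-\sqrt N/4}$, some $j$ has $\mathcal P(e_j)X=0$.

For $H_1$ and $r=\mathbf 1$, (10) then gives $\hat X=0$, proving (a). For any filter and any $r$, either $\bar r_j\ne0$ and the optimal value is zero, or $\bar r_j=0$ and the solution is not unique. This proves (b).

### B.3. Cancelling the tail

It remains to treat $c_0\log N\le P\le c_1s$, for a small constant $c_1$. Let $z_k=v_k^\top X$. Let $\Xi$ be the $s\times P$ matrix with rows
$$z_{1+k}-z_{1+s+k}=(f_{1+k}-f_{1+s+k})^\top X,\qquad1\le k\le s.$$
Its entries are independent, centered and sub-Gaussian, with variance $2\theta$. By the singular-value bound and Bernstein's inequality, with probability at least $1-Ce^{-cP}$,
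$$\sigma_{\min}(\Xi)\ge\sqrt{\theta s},\quad\|z_1\|_2^2\le2P,\quad\|y^\top X\|_2^2\le3P,\quad\sum_{k=2}^{2s+1}\|z_k\|_2^2\le4sP.$$

Let $u\in\mathbb R^s$ be the least-norm solution of $\bar\alpha\,u^\top\Xi=-\alpha_1z_1$. Set $b=(1,u,-u,0,\dots,0)$. Then $\mathbf 1^\top b=1$ and
$$\|(u,-u)\|_2\le\frac4s\sqrt{P/\theta},$$
so in particular $\|b\|_2\le2$.

By construction $\sum_{k\in T}\alpha_kb_kz_k=0$. The terms in $y$ therefore cancel, and $\mathcal P(b)X=\sum_{k\in T}b_kf_kz_k$. By Cauchy–Schwarz,
$$\|\mathcal P(b)X-f_1f_1^\top X\|_{1,1}\le\frac{3P}s+12P\sqrt{\frac{P}{\theta s}}\le\frac{\beta\theta^2}{20}P,\tag{12}$$
provided $c_1$ is small and $N$, hence $s$, is large.

*Proof of (a).* With probability at least $1-Ce^{-cP}$,
$$\|f_1f_1^\top X\|_{1,1}=\sum_p|X_{1p}-X_{2p}|\le2.05\beta\theta P,\qquad\|X\|_{1,1}\ge0.99\beta\theta NP.$$
By (11), $\bar r^\top b\ge2.9$. Now (10) and (12) give
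$$\|\hat X\|_{1,1}\le\frac{2.1}{2.9}\beta\theta NP\le\frac34\|X\|_{1,1}.$$

*Proof of (b).* Suppose $w=\mathbf 1$ is optimal for some $\bar r$. Then there is a subgradient $W$ of $\|\cdot\|_{1,1}$ at $X$ such that
$$\langle W,\mathcal P(b')X\rangle=\frac{\|X\|_{1,1}}N\,\bar r^\top b'\qquad\text{for all }b'.$$
The multiplier is identified by taking $b'=\mathbf 1$.

For a dipole $f$ on the nodes $i,i'$, monotonicity of the subdifferential of $|\cdot|$ gives
$$\langle W,ff^\top X\rangle=\frac12\sum_p(W_{ip}-W_{i'p})(X_{ip}-X_{i'p})\ge\sum_{p:\,X_{ip}X_{i'p}<0}(|X_{ip}|+|X_{i'p}|).$$
The last sum does not involve $W$ and has mean $\beta\theta^2P$. With probability at least $1-Ce^{-cP}$, it exceeds $\beta\theta^2P/2$ for both $f_1$ and $f_{N/2}$.

Together with (12), this shows that optimality forces $\bar r^\top b>0$ and $\bar r_{N/2}>0$. Since $b$ is supported on $T$, the product $(\bar r^\top b)\,\bar r_{N/2}$ is a positive multiple of $(r^\top b)\,r_{N/2}$ for the filter $I$. For $H_2$ it is a negative multiple of the same number. It cannot be positive for both.

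Finally, $Ce^{-cP}\le CN^{-c}$ in this range. The two ranges cover all $P\le\frac12\min(c_0,c_1)(s+\log N)$. ∎

**Remark.** On the same graph, take $\tilde g_0=\mathbf 1+2e_{N/2}$ and $r=\mathbf 1$. Then $\|d\|_2\le2$ and $d_{N/2}=2-o(1)$. Directly from (4), $\mathcal N(P_1^\perp e_{N/2})=1-\theta$. So $\tau(d)\ge(2-o(1))/(1-\theta)>1$, as claimed in Section 4.2.

## Appendix C. Proof of Theorem 3

### C.1. The graph

Fix an integer $\ell\ge1$, to be chosen last, and let $m$ be large. By Bertrand's postulate, choose $n$ such that $n+1$ is prime and
$$2^{m-\ell}\le n+1\le2^{m-\ell+1}.$$

The graph has $n$ levels. Each of the first $n-m$ levels has two nodes, and consecutive levels among these are completely joined. Each node at level $n-m$ is the root of a complete 4-ary tree of depth $m$. The generations of these two trees form the remaining levels.

The maximum degree is six. The level sizes are $N_{n-j}=2\cdot4^{m-j}$ for $0\le j\le m$. For large $m$ we have $2\cdot4^m\le N\le4\cdot4^m$, so $n$ has order $2^{-\ell}\sqrt N$.

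Let $\psi_l$ be the unit-norm indicator of level $l$. Then $S\psi_l=2(\psi_{l-1}+\psi_{l+1})$, with $\psi_0=\psi_{n+1}=0$. Hence
$$v_k=\sum_lU_{lk}\psi_l,\qquad U_{lk}=\sqrt{\frac2{n+1}}\sin\frac{\pi kl}{n+1},\qquad1\le k\le n,$$
are eigenvectors, with eigenvalues $4\cos(\pi k/(n+1))$.

These eigenvalues are simple. Indeed, the orthogonal complement of the $\psi_l$ is spanned by three kinds of vectors:

- differences of the two nodes at a level $l<n-m$;
- differences of corresponding generations of the two trees;
- zero-sum combinations of corresponding generations of four sibling subtrees.

They split into invariant subspaces on which $S$ acts as twice the adjacency matrix of a path with at most $m+1$ nodes. The resulting eigenvalues are $4\cos(\pi i/j)$ with $1\le i<j\le m+2$. As $n+1>m+2$ is prime, none equals an eigenvalue above. So every orthonormal eigenbasis contains $v_1,\dots,v_n$, up to sign.

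Let $G$ be the set of $k\le n$ such that
$$\Big|\sin\frac{\pi jk}{n+1}\Big|\ge2^{-j-1}\qquad\text{for all }1\le j\le m+1.$$
Multiplication by $j$ permutes the nonzero residues modulo $n+1$. Condition $j$ therefore excludes at most $2^{-j-1}(n+1)$ indices, and $|G|\ge n/3$.

For $k\in G$, every entry of $v_k$ has magnitude at least
$$\mu=2^{-m-2}/\sqrt{n+1}.$$
On level $n+1-j$ with $j\le m+1$, this follows from the definition of $G$. On the other levels it follows from $|\sin(\pi kl/(n+1))|\ge2/(n+1)\ge2^{-m}$.

### C.2. The filter and its load

Let $\xi$ have independent uniform signs on $G$ and vanish elsewhere. Put $u=\mathbf 1_G+\xi$ and $\tilde g_0=\mathbf 1+\rho u$, where $\rho=C_0\sqrt\ell$ and $C_0$ depends only on $\theta$. This filter is a positive definite function of $S$, with condition number at most $1+2\rho$. For large $m$, $\bar r=\phi\tilde g_0$ with $1/2\le\phi\le1$.

For $b\perp\mathbf 1$, write $p_i=\mathcal P(b)_{ii}$, so that $\sum_ip_i=0$. Then
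$$\|m_i(b)\|_2^2=\sum_kV_{ik}^2(b_k-p_i)^2\ge\frac{\mu^2\,(u^\top b-p_i\mathbf 1^\top u)^2}{\|u\|_2^2}.$$
Taking square roots and summing over $i$ gives $\|u\|_2\|\mathcal M(b)\|_{2,1}\ge\mu N|u^\top b|$. This last inequality is trivial if $u=0$. By (4),
$$\tau(d)\le\frac{2\rho\sqrt n}{(1-\theta)\mu N}\le\frac{8C_0\sqrt\ell\,2^{-\ell}}{1-\theta}.\tag{13}$$

### C.3. Failure of the program

Let $P\le n/(800\ell)$, and let $Z$ have entries $Z_{kp}=v_k^\top x_p$ for $k\in G$. Consider the subspace of $\mathbb R^G$ spanned by $\mathbf 1_G$ and the $\ell P$ vectors $(U_{lk}Z_{kp})_{k\in G}$, for $l>n-\ell$ and $p\le P$. Let $b'$ be the projection of $\xi$ onto this subspace, and put $b=\xi-b'$.

Since $\xi$ is independent of $X$,
$$\mathbb E\big[\|b'\|_2^2\mid X\big]\le\ell P+1\le2\ell P.$$
By Markov's inequality, $\|b'\|_2^2\le n/12$ with probability at least $0.97$. On this event,
$$\bar r^\top b=\phi\rho\,(|G|-\|b'\|_2^2)\ge\rho n/8.$$

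The matrix $\mathcal P(b)X$ vanishes on the last $\ell$ levels. Writing $U_l=(U_{lk})_{k\in G}$, we have
$$\|\mathcal P(b)X\|_{1,1}=\sum_{l\le n-\ell}\sqrt{N_l}\,\|(U_l\circ b)^\top Z\|_1,\qquad\sum_{l\le n-\ell}\sqrt{N_l}\le5n.$$
Each entry of $(U_l\circ\xi)^\top Z$ has variance at most one, so $\mathbb E\|(U_l\circ\xi)^\top Z\|_1\le P$.

The columns of $Z/\sqrt\theta$ are independent, isotropic and sub-Gaussian. The singular-value bound of Appendix B gives $\mathbb E\|Z\|\le C\sqrt n$. Therefore
$$\mathbb E\|(U_l\circ b')^\top Z\|_1\le\sqrt{2P/n}\;\mathbb E\big[\|b'\|_2\|Z\|\big]\le CP\sqrt\ell.$$
Here and below, $C$ depends only on $\theta$. By Markov's inequality, $\|\mathcal P(b)X\|_{1,1}\le CnP\sqrt\ell$ with probability at least $0.97$. For large $N$, also $\|X\|_{1,1}\ge\beta\theta NP/2$ with probability at least $0.99$.

On the intersection of these three events, which has probability at least $0.9$, (10) yields
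$$\|\hat X\|_{1,1}\le\frac{8CNP}{C_0}\le\frac34\|X\|_{1,1},$$
once $C_0$ is large enough. Finally, choose $\ell$ so that (13) is at most $\tau_0$. Then $n/(800\ell)\ge c\sqrt N$. ∎
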